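# Bilevel Equilibrium and Composite Inclusion Problems without Qualification Conditions: A Self-Adaptive Method and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a strongly monotone equilibrium problem in a Hilbert space, constrained by a pseudomonotone equilibrium problem of Lipschitz type and by an inclusion $0\in Bx+Dx+L^*ELx$. The operators $B,D,E$ are maximal monotone, $L$ is bounded and linear, and $B$ has full domain. The sum need not be maximal monotone, and $B$ need not be single-valued, continuous or bounded on bounded sets. We give an inertial subgradient extragradient method that uses each operator separately and depends on a sequence of weights $\kappa_n\to0$. If the problem has a solution $\bar x$, then $\|x_n-\bar x\|^2=O(\kappa_n)$ whenever $\kappa_n$ decays more slowly than a threshold determined by the problem. For finite-dimensional semialgebraic constraints the threshold is a negative power of $n$, so the single choice $\kappa_n=1/\log(n+2)$ serves for all such problems. If the sum is maximal monotone, every admissible sequence gives strong convergence. Finally, no deterministic method that accesses $D$ only through resolvents converges on all solvable problems, even in $\mathbb R^3$.

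**2020 Mathematics Subject Classifications:** 47H05, 47J25, 65K15, 90C33

**Key Words and Phrases:** Bilevel equilibrium problem, composite monotone inclusion, qualification condition, subgradient extragradient method, semialgebraic set

## 1. Introduction

Throughout, $H$ and $G$ are real Hilbert spaces and $C\subset H$ is nonempty, closed and convex. The composite inclusion problem asks for $x\in H$ with

$$0\in Ax:=Bx+Dx+L^*ELx, \tag{1}$$

where $B,D:H\to2^H$ and $E:G\to2^G$ are maximal monotone and $L:H\to G$ is bounded and linear. Taking a product space for $G$ covers any finite number of summands. For $G=\{0\}$ and Lipschitz continuous $B$, the standard method is that of Tseng [1]:

$$p_n=(I+rD)^{-1}(x_n-rBx_n),\qquad x_{n+1}=p_n-r(Bp_n-Bx_n).$$

Recent line search methods [2, 3] treat a continuous single-valued $B$.

Briceño-Arias and Combettes [4] solved (1) by applying Tseng's method to pairs $(x,v)$, where $v\in ELx$ is a multiplier. The strongly convergent primal-dual methods of [5, 6] select a particular pair. For paramonotone operators the set of pairs is a product [7], but in general the best pair does not contain the best $x$ (Example 1).

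Next, the equilibrium problem [8] for a bifunction $g$ has the solution set

$$EP(g,C)=\{x\in C: g(x,y)\ge0\ \ \forall y\in C\}. \tag{2}$$

Given a second bifunction $f$, we study the bilevel problem

$$\text{find }\bar x\in\Omega:=EP(g,C)\cap A^{-1}(0)\ \text{ such that }\ f(\bar x,y)\ge0\quad\forall y\in\Omega. \tag{3}$$

Without the inclusion, (3) was treated by Yuying et al. [9] and Jolaoso et al. [10]. Owolabi et al. [11] added the constraint $0\in Bx+Dx$. Their iteration consists of an inertial step, a subgradient extragradient step for $g$, a Tseng step and a descent step for $f$. Their Theorem 1 gives strong convergence when $B$ is single-valued and Lipschitz continuous and $f$ is strongly monotone with a Lipschitz continuous diagonal subdifferential. The constants of $f$ enter the algorithm, and the proof uses the maximal monotonicity of $B+D$.

Maximal monotonicity of the lower-level operator is also assumed in the recent hierarchical methods of Cortild et al. [12] and Boţ et al. [13, 14]. These allow a merely monotone upper level. They yield gap estimates [12], or rates and weak convergence under a summability condition of Attouch–Czarnecki type [13, 14]. The last two papers handle linear compositions when the lower level is a convex minimization problem.

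The sum in (1) can fail to be maximal monotone even for polynomial data in $\mathbb R^3$. Points with arbitrarily small Kuhn–Tucker residual may then stay far from $A^{-1}(0)$ (Example 2). We determine what can still be achieved. Assume that (3) is solvable, that $f$ is strongly monotone, that $g$ satisfies the hypotheses of [11], and that $B$ has full domain. Our results are as follows.

(i) With no qualification condition, Algorithm 1 satisfies $\|x_n-\bar x\|^2=O(\kappa_n)$ whenever its weights $\kappa_n\to0$ lie above a problem-dependent threshold. One sequence of weights serves any given countable family of problems.

(ii) For finite-dimensional semialgebraic constraints, the threshold is $n^{-s}$ for some $s>0$. Hence one explicit algorithm solves all these problems, with a rate for the last iterate.

(iii) If $A$ is maximal monotone, or if $B+D$ and $E$ are subdifferentials, all admissible weights give strong convergence. For $G=\{0\}$ this solves the problem of [11], by a different iteration, with no continuity of $B$ and no Lipschitz condition on $f$.

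(iv) No deterministic resolvent method converges on all solvable problems, even in $\mathbb R^3$. So the dependence on the problem in (i) cannot be removed, and semialgebraicity cannot be omitted from (ii).

Several ingredients are borrowed. The inclusion step comes from [1, 4], and the equilibrium step and its step size from [10, 11, 15]. The upper-level step follows iterative regularization [16] and hybrid steepest descent [17]. The additive tolerance in the step size test is Nesterov's [18], and truncation of long vectors is a standard device in subgradient methods. The proof of (iv) uses a resisting oracle in the sense of [19]. A different obstruction, concerning finitely many steps in convex bilevel optimization, appears in [20].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $J_T=(I+T)^{-1}$ for the resolvent of $T$, $N_C$ for the normal cone, and $\partial_2 g(x,y)$ for the subdifferential of $g(x,\cdot)$ at $y$. The Kuhn–Tucker operator of (1) is

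$$M(x,v)=(Bx+Dx+L^*v)\times(E^{-1}v-Lx),\qquad (x,v)\in H\times G. \tag{4}$$

Thus $0\in Ax$ if and only if $0\in M(x,v)$ for some $v$.

**Lemma 1** ([4, 21]).

(i) *A maximal monotone operator has an everywhere defined nonexpansive resolvent and a closed convex zero set. Its graph is sequentially closed in the weak-strong topology.*

(ii) *A monotone operator with full domain is locally bounded.*

(iii) *If $B$ has full domain, then $B+D$ and $M$ are maximal monotone.*

**Definition 1.** A subset of $\mathbb R^d$ is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function or operator is semialgebraic if its graph is.

**Lemma 2** ([22, Chapter 2]). *A set defined from semialgebraic sets by a first-order formula is semialgebraic. If $\varphi:(0,\infty)\to\mathbb R$ is semialgebraic, there is an integer $j\ge1$ with $|\varphi(R)|\le R^j$ for all large $R$.*

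For an operator $T$ and $K>0$, let $[Tx]_K$ be the set of projections of elements of $Tx$ onto the closed ball of radius $K$ about $0$. An element of $[Tx]_K$ has the form $\lambda a$ with $a\in Tx$ and $\lambda\in(0,1]$. If it is not in $Tx$, its norm is $K$. The following consequence of local boundedness controls such elements.

**Lemma 3.** *Let $T$ be monotone with full domain and let $\bar a\in T\bar x$. There are $\delta_0,c_0>0$ such that, for all $y\in H$, $a\in Ty$ and $\lambda\in[0,1]$,*

$$\delta_0\|\lambda a\|\le\langle\lambda a-\bar a,y-\bar x\rangle+c_0(1+\|y\|). \tag{5}$$

*If $T$ is strongly monotone, we can also arrange that*

$$\delta_0\|\lambda a\|\le\langle\lambda a,y-\bar x\rangle+c_0. \tag{6}$$

*Proof.* Choose $\delta_0\in(0,1]$ such that $T$ is bounded by some $c$ on the closed ball of radius $\delta_0$ about $\bar x$. Take $y'$ in this ball with $\langle a,y'-\bar x\rangle=\delta_0\|a\|$. If $\eta\ge0$ is a modulus of monotonicity of $T$, then

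$$\langle a,y-\bar x\rangle-\delta_0\|a\|=\langle a,y-y'\rangle\ge\eta\|y-y'\|^2-c\|y-y'\|.$$

The right side is at least $-c(\|y\|+\|\bar x\|+1)$, and at least $-c^2/(4\eta)$ if $\eta>0$. These bounds are nonpositive, so they persist when the left side is multiplied by $\lambda$. Since $|\langle\bar a,y-\bar x\rangle|\le c(\|y\|+\|\bar x\|)$, both claims follow. ∎

## 3. Proposed Method

**Assumption 1.** The bifunction $f:H\times H\to\mathbb R$ satisfies $f(x,x)=0$, each $f(x,\cdot)$ is convex and lower semicontinuous, and for some $\eta>0$,

$$f(x,y)+f(y,x)\le-\eta\|x-y\|^2\qquad\forall x,y\in H.$$

**Assumption 2.** The bifunction $g:H\times H\to\mathbb R$ satisfies $g(x,x)=0$ and the following:

(i) each $g(x,\cdot)$ is convex and lower semicontinuous;

(ii) $g(x,y)\le0$ for all $x\in C$ and $y\in EP(g,C)$;

(iii) $g(\cdot,y)$ is weakly upper semicontinuous for each $y\in C$;

(iv) for some $a_1,a_2>0$ and all $x,y,z\in H$,
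$$g(x,z)-g(x,y)-g(y,z)\le a_1\|x-y\|^2+a_2\|y-z\|^2.$$

**Assumption 3.** The operators $B,D,E$ are maximal monotone, $Bx\ne\emptyset$ for all $x\in H$, $L$ is bounded and linear, and problem (3) has a solution $\bar x$.

By Assumption 1 the solution is unique. We call a sequence $\{\kappa_n\}\subset(0,1]$ *admissible* if it is nonincreasing, tends to $0$, and $\{n\kappa_n\}$ is nondecreasing. Examples are $1/\log(n+2)$ and $n^{-s}$ with $0<s\le1$. We put

$$\|(x,v)\|_n^2=\|x\|^2+\kappa_n\|v\|^2,\qquad \beta_n=n^{-1/4},\qquad\varepsilon_n=n^{-1/2},\qquad K_n=n^{1/16}.$$

**Algorithm 1.**

**Step 0.** Choose an admissible $\{\kappa_n\}$, points $x_0,x_1\in H$ and $v_1\in G$, and numbers $\gamma_1>0$ and $\mu,\rho,\theta\in(0,1)$. Put $r_0=1$ and $n=1$.

**Step 1.** Take $b_n\in[Bx_n]_{K_n(1+\|x_n\|)}$. For $r=r_{n-1},\,r_{n-1}/2,\,r_{n-1}/4,\dots$ compute

$$\begin{aligned}
p&=J_{rD}\big(x_n-r(b_n+L^*v_n)\big), & q&=J_{(r/\kappa_n)E^{-1}}\big(v_n+(r/\kappa_n)Lx_n\big),\\
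u&=p-r\big(b'-b_n+L^*(q-v_n)\big), & w&=q+(r/\kappa_n)L(p-x_n),
\end{aligned}$$

with $b'\in[Bp]_{K_n(1+\|p\|)}$, until

$$\|(u,w)-(p,q)\|_n^2\le\rho^2\|(x_n,v_n)-(p,q)\|_n^2+r\varepsilon_n. \tag{7}$$

Denote the accepted values by $r_n,p_n,q_n,b_n',u_n,w_n$.

**Step 2.** Compute

$$s_n=\arg\min_{y\in C}\Big\{\gamma_ng(u_n,y)+\tfrac12\|y-u_n\|^2\Big\},\qquad t_n=\arg\min_{y\in T_n}\Big\{\gamma_ng(s_n,y)+\tfrac12\|y-u_n\|^2\Big\}.$$

Here $T_n=\{y:\langle u_n-\gamma_n\zeta_n-s_n,y-s_n\rangle\le0\}$, and $\zeta_n\in\partial_2g(u_n,s_n)$ satisfies $u_n-\gamma_n\zeta_n-s_n\in N_C(s_n)$. Put $y_n=(1-r_n)u_n+r_nt_n$.

**Step 3.** Put $\alpha_n=r_n\beta_n$. Take $\sigma_n\in[\partial_2f(y_n,y_n)]_{K_n}$ and $\theta_n\in[0,\theta]$ with

$$\theta_n(1+\|y_n\|)\|x_n-x_{n-1}\|\le r_n\varepsilon_n, \tag{8}$$

and compute

$$x_{n+1}=y_n-\alpha_n\sigma_n+\theta_n(x_n-x_{n-1}),\qquad v_{n+1}=(1-\alpha_n)w_n.$$

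**Step 4.** With $e_n=(\|u_n-s_n\|^2+\|s_n-t_n\|^2)^{1/2}$ and $\Lambda_n=g(u_n,t_n)-g(u_n,s_n)-g(s_n,t_n)$, put

$$\gamma_{n+1}=\begin{cases}\min\{\gamma_n,\ \mu e_n^2/(2\Lambda_n)\}&\text{if }\Lambda_n>0,\\ \gamma_n&\text{otherwise.}\end{cases} \tag{9}$$

Increase $n$ by one and return to Step 1.

**Remark 1.** The algorithm does not use $\eta$, $a_1$, $a_2$ or $\|L\|$. The vector $\zeta_n$ exists by the optimality condition for $s_n$, and $C\subset T_n$. Resolvents of $E^{-1}$ are obtained from those of $E$ by Moreau's identity. Lemmas 6 and 8 show that only $O(\log n)$ trial steps are rejected in the first $n$ iterations. The exponents in $\beta_n,\varepsilon_n,K_n$ have not been optimized.

## 4. Convergence Analysis

Assumptions 1–3 are in force throughout. Fix $\bar v\in EL\bar x$ and $\bar b\in B\bar x$ with $-\bar b-L^*\bar v\in D\bar x$. Write

$$\bar z=(\bar x,\bar v),\quad z_n=(x_n,v_n),\quad\pi_n=(p_n,q_n),\quad\hat z_n=(u_n,w_n),\quad V_n=\|z_n-\bar z\|_n^2.$$

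Let $\eta_0=\min\{\eta,1\}$ and $P_n(x,v)=(x,\kappa_nv)$. Constants in $O(\cdot)$ may depend on the run of the algorithm, but not on iteration indices.

**Lemma 4.** *The set $EP(g,C)$ is closed and convex. The operator $Fx:=\partial_2f(x,x)$ has full domain and is $\eta$-strongly monotone. There is $\xi\in F\bar x$ with*

$$\langle\xi,y-\bar x\rangle\ge0\qquad\forall y\in\Omega. \tag{10}$$

*Proof.* Let $x\in C$ satisfy $g(y,x)\le0$ for all $y\in C$. For $y\in C$, $t\in(0,1)$ and $x_t=x+t(y-x)$, convexity gives $0=g(x_t,x_t)\le t\,g(x_t,y)$. Letting $t\to0$ gives $g(x,y)\ge0$. Together with Assumption 2(ii), this shows that

$$EP(g,C)=\{x\in C:g(y,x)\le0\ \ \forall y\in C\},$$

which is closed and convex.

Each $f(x,\cdot)$ is finite, convex and lower semicontinuous, hence continuous and subdifferentiable. For $\sigma\in Fx$ and $\sigma'\in Fy$,

$$\langle\sigma-\sigma',x-y\rangle\ge-f(x,y)-f(y,x)\ge\eta\|x-y\|^2.$$

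Finally, $A^{-1}(0)$ is the projection of the convex set $M^{-1}(0)$, so $\Omega$ is convex. The point $\bar x$ minimizes the continuous convex function $f(\bar x,\cdot)$ over the closure of $\Omega$, and the optimality condition gives (10). ∎

The next lemma contains the usual subgradient extragradient estimate; compare [11, Lemmas 7 and 8].

**Lemma 5.** *The sequence $\{\gamma_n\}$ is nonincreasing and has a positive limit. There is a constant $c$ such that*

$$\|t_n-\bar x\|^2\le\|u_n-\bar x\|^2-(1-\mu\gamma_n/\gamma_{n+1})e_n^2, \tag{11}$$

$$g(s_n,y)\ge-c\,e_n(\|y-t_n\|+e_n)\qquad\forall y\in C. \tag{12}$$

*Proof.* Put $a=\max\{a_1,a_2\}$. Since $\Lambda_n\le ae_n^2$, rule (9) gives $\gamma_n\ge\min\{\gamma_1,\mu/(2a)\}$. It also gives $2\Lambda_n\le\mu e_n^2/\gamma_{n+1}$. The optimality of $t_n$ and the inclusion $t_n\in T_n$ yield, for $y\in C$,

$$\gamma_n\big(g(s_n,y)-g(s_n,t_n)\big)\ge\langle u_n-t_n,y-t_n\rangle,$$

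$$\gamma_n\big(g(u_n,t_n)-g(u_n,s_n)\big)\ge\gamma_n\langle\zeta_n,t_n-s_n\rangle\ge\langle u_n-s_n,t_n-s_n\rangle.$$

Adding them gives

$$\gamma_ng(s_n,y)+\gamma_n\Lambda_n\ge\langle u_n-t_n,y-t_n\rangle+\langle u_n-s_n,t_n-s_n\rangle.$$

The Cauchy–Schwarz inequality now gives (12). For $y=\bar x$ we have $g(s_n,\bar x)\le0$, and twice the right side equals $\|t_n-\bar x\|^2-\|u_n-\bar x\|^2+e_n^2$. This gives (11). ∎

**Lemma 6.** *For every $R>0$ there is $c_R>0$ such that (7) holds whenever $V_n\le R^2$ and $0<r\le c_Rn^{-5/8}$. Hence Step 1 terminates. If $\{V_n\}$ is bounded, then $r_n\ge cn^{-5/8}$ for some $c>0$.*

*Proof.* Let $V_n\le R^2$ and $r\le\min\{1/K_n,\sqrt{\kappa_n}\}$. Since $\bar x=J_{rD}(\bar x-r(\bar b+L^*\bar v))$,

$$\|p-\bar x\|\le\|x_n-\bar x\|+r\|b_n-\bar b\|+r\|L\|\|v_n-\bar v\|\le2R+1+\|\bar x\|+\|\bar b\|+\|L\|R.$$

Therefore $\|b'-b_n\|\le c'K_n$, where $c'$ depends only on $R$ and the data. It follows that

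$$\|(u,w)-(p,q)\|_n^2\le2r^2c'^2K_n^2+\frac{2r^2\|L\|^2}{\kappa_n}\|z_n-(p,q)\|_n^2.$$

So (7) holds if, in addition, $2rc'^2K_n^2\le\varepsilon_n$ and $2r^2\|L\|^2\le\rho^2\kappa_n$. We have $\varepsilon_n/K_n^2=n^{-5/8}$ and $\kappa_n\ge\kappa_1/n$, so all these requirements are met for $r\le c_Rn^{-5/8}$ with a suitable $c_R$. The last claim follows by induction, because either $r_n=r_{n-1}$ or the value $2r_n$ was rejected. ∎

**Lemma 7.** *Let $z=(x,v)$ and $m\in Mz$. Write $m=(b+d+L^*v,\ l-Lx)$ with $b\in Bx$, $d\in Dx$ and $l\in E^{-1}v$. Then*

$$\begin{aligned}\|\hat z_n-z\|_n^2\le{}&\|z_n-z\|_n^2-(1-\rho^2)\|z_n-\pi_n\|_n^2+r_n\varepsilon_n\\&-2r_n\langle m,\pi_n-z\rangle-2r_n\langle b_n'-b,p_n-x\rangle.\end{aligned} \tag{13}$$

*Proof.* By Step 1 there are $d_n\in Dp_n$ and $l_n\in E^{-1}q_n$ with

$$x_n-p_n=r_n(d_n+b_n+L^*v_n),\qquad\kappa_n(v_n-q_n)=r_n(l_n-Lx_n).$$

Hence $P_n(z_n-\hat z_n)=r_nm_n$, where $m_n=(b_n'+d_n+L^*q_n,\ l_n-Lp_n)$. Expanding the squares gives

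$$\|\hat z_n-z\|_n^2=\|z_n-z\|_n^2-\|z_n-\pi_n\|_n^2+\|\hat z_n-\pi_n\|_n^2-2r_n\langle m_n,\pi_n-z\rangle.$$

In $\langle m_n-m,\pi_n-z\rangle$ the terms containing $L$ cancel. By the monotonicity of $D$ and $E^{-1}$, this quantity is at least $\langle b_n'-b,p_n-x\rangle$. Now apply (7). ∎

Put $\chi_n=0$ if $b_n'\in Bp_n$. Otherwise put $\chi_n=\|b_n'\|=K_n(1+\|p_n\|)\ge1$. Define

$$\Delta_n=\|z_n-\pi_n\|_n^2+r_n\chi_n+r_ne_n^2.$$

**Lemma 8.** *The sequences $V_n$, $\|\pi_n\|_n$, $\|\hat z_n\|_n$, $e_n$, $s_n$, $t_n$ and $y_n$ are bounded. Moreover, $\alpha_n\ge cn^{-7/8}$ for some $c>0$, and $\limsup_n\|u_n-\bar x\|\le\|\xi\|/\eta_0$. For some $c_1>0$ and all large $n$,*

$$c_1\Delta_n\le V_n-V_{n+1}+O(\alpha_n), \tag{14}$$

$$V_{n+1}\le(1-\eta_0\alpha_n)V_n+2\alpha_n\langle\xi,\bar x-y_n\rangle+O\big(\alpha_n(n^{-1/8}+\kappa_n)\big). \tag{15}$$

*Proof.* Take $\delta_0,c_0$ from Lemma 3, valid for both $B$ and $F$. Let $n$ be so large that $K_n\ge2c_0/\delta_0$ and $1-\mu\gamma_n/\gamma_{n+1}\ge(1-\mu)/2$. Then

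$$\langle b_n'-\bar b,p_n-\bar x\rangle\ge\delta_0\chi_n/2,$$

by monotonicity if $\chi_n=0$ and by (5) otherwise. Put $Y_n=\|(y_n,w_n)-\bar z\|_n^2$. Apply (13) with $z=\bar z$, $m=0$ and $b=\bar b$, and then use (11) and the convexity of $\|\cdot\|^2$. This gives

$$\|\hat z_n-\bar z\|_n^2\le V_n+r_n\varepsilon_n,\qquad Y_n\le V_n-c_1\Delta_n+r_n\varepsilon_n. \tag{16}$$

Note that $r_n\varepsilon_n=\alpha_nn^{-1/4}$ and $\alpha_n^2K_n^2\le\alpha_nn^{-1/8}$. By Step 3 and (8),

$$\|x_{n+1}-\bar x\|^2\le\|y_n-\bar x\|^2-2\alpha_n\langle\sigma_n,y_n-\bar x\rangle+2(1+\|\bar x\|)r_n\varepsilon_n+2r_n^2\varepsilon_n^2+2\alpha_n^2K_n^2,$$

$$\kappa_{n+1}\|v_{n+1}-\bar v\|^2\le(1-\alpha_n)\kappa_n\|w_n-\bar v\|^2+\alpha_n\kappa_n\|\bar v\|^2.$$

Put $\psi_n=2\langle\sigma_n,y_n-\bar x\rangle+\kappa_n\|w_n-\bar v\|^2$. Then, with $c_2$ depending only on $\bar z$,

$$V_{n+1}\le Y_n-\alpha_n\psi_n+c_2\alpha_n(n^{-1/8}+\kappa_n). \tag{17}$$

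If $\sigma_n\in Fy_n$, strong monotonicity gives

$$\psi_n\ge\eta_0Y_n+\eta\|y_n-\bar x\|^2+2\langle\xi,y_n-\bar x\rangle\ge\eta_0Y_n-\|\xi\|^2/\eta. \tag{18}$$

Otherwise $\|\sigma_n\|=K_n$, and (6) gives $\psi_n\ge2\delta_0K_n-2c_0$, which tends to infinity.

Thus $\{\psi_n\}$ is bounded below, and there is $R$ such that, for large $n$, $Y_n\ge R$ implies $\psi_n\ge2c_2+1$. In that case (16) and (17) give $V_{n+1}\le Y_n-\alpha_n\le V_n$. If $Y_n<R$, then (17) bounds $V_{n+1}$ by a constant. Hence $\{V_n\}$ is bounded.

The boundedness of the other sequences follows from (16) and (11), and the bound on $\alpha_n$ from Lemma 6. Inequalities (16) and (17) give (14). Since $\{Y_n\}$ is bounded and $K_n\to\infty$, (18) now holds for all large $n$, whether or not $\sigma_n\in Fy_n$. Its first inequality gives (15). Its second gives

$$V_{n+1}\le(1-\eta_0\alpha_n)V_n+\alpha_n\big(\|\xi\|^2/\eta+o(1)\big).$$

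As $\sum\alpha_n=\infty$, we obtain $\limsup_nV_n\le\|\xi\|^2/\eta_0^2$, and (16) gives the bound for $u_n$. ∎

We now measure by how much approximately feasible points can outperform $\bar x$. For $\delta>0$ let

$$S(\delta)=\big\{s\in C:\ \|s-\bar x\|\le1+\|\xi\|/\eta_0,\ \ g(s,y)\ge-\delta(1+\|y\|)\ \ \forall y\in C\big\}.$$

This set contains $\bar x$. For $R\in(0,\infty]$, let $\Omega(\delta,R)$ consist of the points $x$ with $\operatorname{dist}(x,\operatorname{conv}S(\delta))\le\delta$ for which there are $v\in G$ and $(m^1,m^2)\in M(x,v)$ such that

$$\|v\|\le R,\qquad\|m^1\|+(1+\|v\|)\|m^2\|\le\delta.$$

This weighted residual resembles the sequential optimality condition of [23]. Define

$$\Phi(\delta,R)=\sup\big(\{0\}\cup\{\langle\xi,\bar x-x\rangle:x\in\Omega(\delta,R)\}\big).$$

The function $\Phi$ is finite and nondecreasing in both variables, and it does not depend on the algorithm.

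**Lemma 9.** *For every finite $R$, $\Phi(\delta,R)\to0$ as $\delta\to0$. The same holds for $R=\infty$ in each of the following cases:*

(a) *$A$ is maximal monotone;*

(b) *$B+D=\partial\varphi$ and $E=\partial\psi$ for proper lower semicontinuous convex functions $\varphi,\psi$.*

*Proof.* Let $\delta_j\to0$ and $x_j\in\Omega(\delta_j,R)$, with associated $v_j,m_j^1,m_j^2$. The sequence $\{x_j\}$ is bounded. By (10), it suffices to show that $x_j\rightharpoonup x$ implies $x\in\Omega$.

Suppose $x\notin EP(g,C)$. By Lemma 4 there are $a\in H$ and $c\in\mathbb R$ with $\langle a,x\rangle>c>\sup_{y\in EP(g,C)}\langle a,y\rangle$. For large $j$, some point of $\operatorname{conv}S(\delta_j)$ satisfies $\langle a,\cdot\rangle>c$, and hence so does some $s_j\in S(\delta_j)$. By Assumption 2(iii), a weak cluster point $s$ of $\{s_j\}$ lies in $EP(g,C)$. But $\langle a,s\rangle\ge c$, a contradiction. So $x\in EP(g,C)$.

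If $R<\infty$, a subsequence of $\{v_j\}$ converges weakly to some $v$, and Lemma 1 gives $0\in M(x,v)$. Hence $0\in Ax$.

In case (a), let $a\in Ay$ and choose $w$ with $(a,0)\in M(y,w)$. Then

$$\langle m_j^1-a,x_j-y\rangle+\langle m_j^2,v_j-w\rangle\ge0.$$

In the limit $\langle a,y-x\rangle\ge0$, and maximality gives $0\in Ax$.

In case (b), $m_j^1-L^*v_j\in\partial\varphi(x_j)$ and $v_j\in\partial\psi(Lx_j+m_j^2)$. Therefore

$$\varphi(\bar x)+\psi(L\bar x)\ge\varphi(x_j)+\psi(Lx_j+m_j^2)+\langle m_j^1,\bar x-x_j\rangle-\langle v_j,m_j^2\rangle.$$

Weak lower semicontinuity gives $\varphi(x)+\psi(Lx)\le\varphi(\bar x)+\psi(L\bar x)$. The subgradient inequalities

$$\varphi(x)\ge\varphi(\bar x)-\langle L^*\bar v,x-\bar x\rangle,\qquad\psi(Lx)\ge\psi(L\bar x)+\langle\bar v,Lx-L\bar x\rangle$$

must then be equalities. Hence $-L^*\bar v\in\partial\varphi(x)$ and $\bar v\in\partial\psi(Lx)$, so $0\in Ax$. ∎

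The next lemma is the central estimate. Averages of the iterates appear in its proof, but the bound concerns the last iterate.

**Lemma 10.** *For every admissible $\{\kappa_n\}$,*

$$\|x_N-\bar x\|^2=O\Big(\kappa_N+N^{-1/16}+\Phi\big(N^{-1/20},1/\kappa_N\big)\Big). \tag{19}$$

*Proof.* Let $N$ be large and $n=\lceil N/2\rceil$. All sums below run over $n\le k\le N-1$. Admissibility gives $\kappa_N\le\kappa_k\le2\kappa_N$ for $n\le k\le N$, so the corresponding norms are uniformly equivalent.

*Step 1: the weights.* Put $\tau_k=\prod_{j=k+1}^{N-1}(1-\eta_0\alpha_j)$. Then $\tau_{N-1}=1$ and $\tau_k-\tau_{k-1}=\eta_0\alpha_k\tau_k$. By Lemma 8, $\tau_{n-1}\le\exp(-cN^{1/8})\le1/2$ for some $c>0$. Define

$$\lambda_k=\frac{\eta_0\beta_k\tau_k}{1-\tau_{n-1}},\qquad\omega_k=r_k\lambda_k.$$

Then $\sum\omega_k=1$ and $\omega_k\le\lambda_k$. Write $\tilde y=\sum\omega_ky_k$, and define $\tilde s$ and $\tilde\pi=(\tilde p,\tilde q)$ in the same way. Iterating (15) from $n$ to $N$ gives

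$$V_N\le\frac{2(1-\tau_{n-1})}{\eta_0}\langle\xi,\bar x-\tilde y\rangle+O(N^{-1/8}+\kappa_N). \tag{20}$$

Since $\{\beta_k\}$ is nonincreasing, $\lambda_n\le2\beta_n\tau_n$ and $\lambda_k-\lambda_{k-1}\le2\beta_n(\tau_k-\tau_{k-1})$ for $k>n$. Summation by parts therefore shows that

$$\sum\lambda_k(W_k-W_{k+1})\le2\beta_nW\qquad\text{whenever }0\le W_n,\dots,W_N\le W. \tag{21}$$

Multiply (14) by $\lambda_k$ and sum, using (21) and $\sum\lambda_k\alpha_k=\sum\omega_k\beta_k\le\beta_n$. This gives

$$\sum\omega_k\big(\|z_k-\pi_k\|_k^2+\chi_k+e_k^2\big)\le\sum\lambda_k\Delta_k=O(N^{-1/4}). \tag{22}$$

By (7), (22) and the Cauchy–Schwarz inequality,

$$\sum\omega_ke_k+\|\tilde y-\tilde p\|+\|\tilde s-\tilde p\|=O(N^{-1/8}). \tag{23}$$

*Step 2: the equilibrium constraint.* Put $\delta=N^{-1/20}$. If $e_k\le N^{-1/12}$, then (12) and Lemma 8 show that $s_k\in S(\delta)$ for large $N$. By (22), the remaining indices have total weight $O(N^{-1/12})$. Replacing their points $s_k$ by $\bar x\in S(\delta)$, we get

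$$\operatorname{dist}(\tilde s,\operatorname{conv}S(\delta))=O(N^{-1/12}). \tag{24}$$

*Step 3: the inclusion.* The operator $P_N^{-1}M$ is maximal monotone for the inner product of $\|\cdot\|_N$. So there is $z=(x,v)$ with

$$m:=P_N(\tilde\pi-z)\in Mz.$$

Since $\langle m,z-\bar z\rangle\ge0$,

$$\|z-\bar z\|_N^2+\|\tilde\pi-z\|_N^2\le\|\tilde\pi-\bar z\|_N^2=O(1).$$

Decompose $m$ as in Lemma 7. The monotonicity of $D$ and $E^{-1}$ gives $\langle b-\bar b,x-\bar x\rangle\le\langle m,z-\bar z\rangle=O(1)$. Hence $\|b\|=O(1)$ by (5). It follows that

$$-\langle b_k'-b,p_k-x\rangle\le O(\chi_k).$$

Indeed, the left side is nonpositive if $\chi_k=0$, and otherwise $\chi_k=\|b_k'\|\ge1$.

Put $W_k=\|z_k-z\|_k^2$, which is $O(1)$ for $n\le k\le N$. Steps 2 and 3 of the algorithm give

$$\|z_{k+1}-\hat z_k\|_k\le r_k\|t_k-u_k\|+\alpha_kK_k+r_k\varepsilon_k+\alpha_k\sqrt{\kappa_k}\,\|w_k\|=O\big(r_k(e_k+N^{-3/16})\big).$$

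Since $\kappa_{k+1}\le\kappa_k$, we obtain $W_{k+1}\le\|\hat z_k-z\|_k^2+O(r_k(e_k+N^{-3/16}))$. Combining this with (13) yields

$$2r_k\langle m,\pi_k-z\rangle\le W_k-W_{k+1}+O\big(r_k(\chi_k+e_k+N^{-3/16})\big).$$

Multiply by $\lambda_k$ and sum. By (21)–(23),

$$\|\tilde\pi-z\|_N^2=\langle m,\tilde\pi-z\rangle=O(N^{-1/8}). \tag{25}$$

*Step 4: conclusion.* The components of $m$ are $m^1=\tilde p-x$ and $m^2=\kappa_N(\tilde q-v)$, and $\|v\|=O(\kappa_N^{-1/2})$. So (25) gives

$$\|m^1\|+(1+\|v\|)\|m^2\|=O(N^{-1/16}).$$

By (23)–(25), both $\operatorname{dist}(x,\operatorname{conv}S(\delta))$ and $\|x-\tilde y\|$ are $O(N^{-1/16})$. Hence $x\in\Omega(\delta,1/\kappa_N)$ for large $N$, and

$$\langle\xi,\bar x-\tilde y\rangle\le\Phi(\delta,1/\kappa_N)+O(N^{-1/16}).$$

Substituting this in (20) proves (19). ∎

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\{x_n\}$ be generated by Algorithm 1 with an admissible $\{\kappa_n\}$.*

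(i) *There is a positive sequence $\kappa_n^*\to0$, depending only on problem (3), such that if $\kappa_n\ge\kappa_n^*$ for all large $n$, then*

$$\|x_n-\bar x\|^2=O(\kappa_n).$$

(ii) *If $H$ and $G$ are finite-dimensional and $C,g,B,D,E$ are semialgebraic, one may take $\kappa_n^*=n^{-s}$ for some $s>0$. In particular, the choice $\kappa_n=1/\log(n+2)$ gives $\|x_n-\bar x\|^2=O(1/\log n)$ for every such problem.*

(iii) *If $A$ is maximal monotone, or if $B+D$ and $E$ are subdifferentials of proper lower semicontinuous convex functions, then $x_n\to\bar x$ strongly for every admissible $\{\kappa_n\}$.*

*Proof.* For $R>0$ put

$$d(R)=\sup\{\delta\in(0,1]:\Phi(\delta,R)\le1/R\}.$$

By Lemma 9, $d(R)>0$. By the monotonicity of $\Phi$, we have $\Phi(\delta,R)\le1/R$ for all $\delta<d(R)$.

(i) Choose integers $N_1<N_2<\cdots$ with

$$N_j^{-1/20}<\min\{d(j),1/j\}. \tag{26}$$

Put $\kappa_n^*=1/j$ for $N_j\le n<N_{j+1}$, and $\kappa_n^*=1$ for $n<N_1$. If $N_j\le n<N_{j+1}$ and $\kappa_n\ge1/j$, then $n^{-1/16}\le\kappa_n$ and

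$$\Phi(n^{-1/20},1/\kappa_n)\le\Phi(n^{-1/20},j)\le1/j\le\kappa_n.$$

The claim follows from (19).

(ii) By Carathéodory's theorem, a point of $\operatorname{conv}S(\delta)$ is a convex combination of $\dim H+1$ points of $S(\delta)$. Therefore the relation $x\in\Omega(\delta,R)$ is given by a first-order formula in the semialgebraic data, in which $\bar x$, $\xi$ and $\eta_0$ are constants. By Lemma 2, $\Phi$ and $d$ are semialgebraic, and $d(R)\ge R^{-j}$ for some integer $j\ge1$ and all large $R$.

Take $s=1/(21j)$. If $\kappa_n\ge n^{-s}$ and $n$ is large, then

$$n^{-1/20}<\kappa_n^{\,j}\le d(1/\kappa_n).$$

Hence $\Phi(n^{-1/20},1/\kappa_n)\le\kappa_n$. Also $n^{-1/16}\le\kappa_n$, so (19) applies.

(iii) By Lemma 9, $\Phi(n^{-1/20},1/\kappa_n)\le\Phi(n^{-1/20},\infty)\to0$. Apply (19). ∎

**Corollary 1.** *For any countable family of problems satisfying Assumptions 1–3, there is one admissible sequence with which Algorithm 1 converges strongly on every member of the family.*

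*Proof.* Choose $N_j$ so that (26) holds for the first $j$ problems, and define $\kappa_n^*$ as before. Put $\kappa_n=\frac1n\max_{k\le n}k\kappa_k^*$. Then $\kappa_n\ge\kappa_n^*$, $\kappa_n\to0$, and $\{n\kappa_n\}$ is nondecreasing. Moreover, $\kappa_{n+1}=\max\{\frac n{n+1}\kappa_n,\kappa_{n+1}^*\}\le\kappa_n$. So $\{\kappa_n\}$ is admissible, and the proof of Theorem 1(i) applies to each problem. ∎

**Corollary 2.** *Let Assumptions 1–3 hold with $G=\{0\}$. Then Algorithm 1 converges strongly to the solution of the equilibrium problem for $f$ over $EP(g,C)\cap(B+D)^{-1}(0)$.*

*Proof.* Here $A=B+D$ is maximal monotone by Lemma 1, so Theorem 1(iii) applies. ∎

**Remark 2.** In [11] it is assumed that a solution of the equilibrium problem for $f$ over $EP(g,C)$ is a zero of $B+D$. Such a point solves (3). Thus Corollary 2 covers the problem class of [11, Theorem 1], with its hypotheses on $f$ read on all of $H$, as the algorithm there requires.

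We finally show that the countable family in Corollary 1 cannot be replaced by the family of all problems. Take

$$H=C=\mathbb R^3,\quad G=\mathbb R,\quad B=0,\quad g=0,\quad L(p,s,q)=q,\quad E=N_{\{0\}},\quad f(x,y)=\langle x-(1,0,0),y-x\rangle. \tag{27}$$

Only $D$ is unknown. At step $n$, a *deterministic resolvent method* chooses an estimate $x_n\in\mathbb R^3$, a number $r_n>0$ and a point $c_n\in\mathbb R^3$, as arbitrary functions of the previous answers. It then receives the answer $J_{r_nD}(c_n)$. Methods with several queries per iteration are covered by repeating the estimate.

**Theorem 2.** *For every deterministic resolvent method there is a maximal monotone operator $D$ on $\mathbb R^3$ such that, with the data (27), the set $\Omega$ is nonempty, compact and convex, and the solution $\bar x$ of (3) satisfies*

$$\limsup_{n\to\infty}\|x_n-\bar x\|\ge\tfrac12.$$

*Proof.* *Step 1: the operators.* For a proper lower semicontinuous convex function $h$ on $\mathbb R^3$, define $D_h$ by

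$$(p^*,s^*,v)\in D_h(p,s,q)\iff(p^*,s^*,q)\in\partial h(p,s,v).$$

This is a partial inverse of $\partial h$, so it is maximal monotone [24]. For $D=D_h$, the set $\Omega$ consists of the points $(p,s,0)$ such that $(p,s,v)$ minimizes $h$ for some $v$.

The answer $(p,s,q)=J_{rD_h}(c)$ is characterized by the existence of $z=(p,s,v)$ and $(p^*,s^*,q)\in\partial h(z)$ with

$$c=(p+rp^*,\ s+rs^*,\ q+rv). \tag{28}$$

Call $z$ the *revealed point*. If $h'\ge h$ and $h'(z)=h(z)$, then $\partial h(z)\subset\partial h'(z)$, so $D_{h'}$ gives the same answer.

Let $Q=[0,1]\times[0,1]\times[0,\infty)$ and $k(p,v)=\sqrt{p^2+v^2}-v$. On $Q$, the function $k$ is convex, takes values in $[0,1]$, and vanishes exactly when $p=0$. Also $k(p,v)\to0$ as $v\to\infty$.

*Step 2: the construction.* We define convex functions $h_n$, continuous on $Q$ and equal to $+\infty$ elsewhere, and numbers $s_n\in(0,1)$ and $\ell_n<d_n$, such that

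$$\min h_n=h_n(0,s_n,0)=\ell_n.$$

Start with $h_0=0$ on $Q$, $s_0=1/2$, $\ell_0=0$ and $d_0=1$.

At step $n$ the method announces $x_n,r_n,c_n$. Call $n$ *marked* if the first coordinate of $x_n$ exceeds $1/2$. By continuity, we can choose $s_n\in(0,1)$, different from the second coordinate of $c_n$, and numbers $\ell_n,\nu_n$ with

$$h_{n-1}(0,s_n,0)<\ell_n<\ell_n+\nu_n<d_{n-1}.$$

Put

$$h_n=\max\big\{h_{n-1},\ \ell_n+\nu_n(s-s_n)^2,\ \ell_n+\nu_nk(p,v)\big\},$$

where the last term is included only if $n$ is marked. Then $\min h_n=h_n(0,s_n,0)=\ell_n$. Answer the query with $D_{h_n}$, and let $z_n=(p,s,v)$ be the revealed point.

We claim that $h_n(z_n)>\ell_n$. Otherwise $s=s_n$. The earlier terms that depend on $s$ are smaller than $\ell_n$ at $s_n$, and the terms that do not depend on $s$ are at most $\ell_n$ at $(p,v)$. Hence $h_n(p,\cdot,v)$ agrees with $\ell_n+\nu_n(\cdot-s_n)^2$ near $s_n$. This forces $s^*=0$, and (28) contradicts the choice of $s_n$. We may therefore complete the step by putting

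$$d_n=\min\{d_{n-1},\ h_n(z_n),\ \ell_n+\nu_n/n\}>\ell_n.$$

*Step 3: the limit.* Let $h=\sup_nh_n$. This function is convex, lower semicontinuous and at most $1$ on $Q$. Every term added after step $n$ is smaller than $d_n\le h_n(z_n)$ on $Q$, so $h(z_n)=h_n(z_n)$. By Step 1, the constructed run is the run of the method on $D=D_h$.

The numbers $\ell_n$ increase strictly to a limit $\ell$, and $\ell\le d_n$ for all $n$. Clearly $h\ge\ell$. For $j\ge n$ we have $h_n(0,s_j,0)\le\ell_j\le\ell$. Hence $h(0,s_\infty,0)=\ell$ for any cluster point $s_\infty$ of $\{s_j\}$. Therefore

$$\arg\min h=\{(p,s,v)\in Q:\ s\in I,\ k(p,v)\le t\},\qquad t=\inf\Big\{\frac{\ell-\ell_n}{\nu_n}:n\text{ marked}\Big\},$$

where $I$ is a nonempty compact interval and $\inf\emptyset=\infty$. The solution $\bar x$ is the projection of $(1,0,0)$ onto $\Omega$.

If infinitely many indices are marked, then $t=0$, because $\ell-\ell_n\le\nu_n/n$. So $\Omega=\{0\}\times I\times\{0\}$, and $\bar x$ has first coordinate $0$. The first coordinate of $x_n$ exceeds $1/2$ infinitely often.

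If finitely many indices are marked, then $t>0$. So $\Omega=[0,1]\times I\times\{0\}$, and $\bar x$ has first coordinate $1$. The first coordinate of $x_n$ is eventually at most $1/2$.

In both cases $\limsup_n\|x_n-\bar x\|\ge1/2$. ∎

## 5. Examples

The examples below are analytical. In the first two, $C=H$, $g=0$, $G=\mathbb R$, $E=N_{\{0\}}$ and $f(x,y)=\langle x-a,y-x\rangle$. Subscripts denote coordinates.

**Example 1.** Let $H=\mathbb R^2$, $Bx=(x_2,-x_1)$, $D=0$, $Lx=x_2$ and $a=(1,0)$. Then

$$M^{-1}(0)=\{((t,0),t):t\in\mathbb R\},\qquad\bar x=(1,0).$$

The pair minimizing $\|x-a\|^2+\kappa v^2$ has $x=(1/(1+\kappa),0)$. So this selection in the product space misses $\bar x$ for every fixed weight $\kappa>0$.

**Example 2.** Let $H=\mathbb R^3$, $Bx=(x_3,0,-x_1)$, $Lx=x_2$ and $a=(0,0,1)$. Let $D$ be the normal cone of $\{x:x_1^2\le x_2\}$. The domain of $A$ is the third coordinate axis, and

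$$A(0,0,t)=\{t\}\times\mathbb R\times\{0\}.$$

Hence $\Omega=\{0\}$. The pair $(a,0)$ is monotonically related to the graph of $A$ without belonging to it, so $A$ is not maximal monotone.

For $x^j=(-1/j,1/j^2,1)$ and $v^j=j/2$ we have

$$\big((0,0,1/j),\,-1/j^2\big)\in M(x^j,v^j).$$

The weighted residuals tend to zero, while $x^j\to a\notin\Omega$. Thus $\Phi(\delta,\infty)\ge1$ for every $\delta>0$. The data are semialgebraic, so Algorithm 1 with $\kappa_n=1/\log(n+2)$ nevertheless converges to $\bar x=0$ by Theorem 1(ii).

**Example 3.** On $H=\ell^2$, the function $\varphi(x)=\|x\|+\sum_{i\ge1}x_i^{2i}$ is finite, convex and continuous. So $B=\partial\varphi$ is maximal monotone with full domain. It is set-valued at $0$, and its value at the $i$-th unit vector has norm $2i+1$. Corollary 2 allows this operator, whereas the continuity hypotheses of [2, 3, 11] exclude it.

## 6. Conclusion

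Under Assumptions 1–3, the bilevel problem (3) can be solved by a fully split method with no qualification condition, provided that the weight on the multiplier vanishes slowly enough. One explicit choice of weights covers all finite-dimensional problems with semialgebraic constraints and all problems whose sum is maximal monotone. By Theorem 2, no deterministic resolvent method covers every solvable problem. The rates obtained are slow and are not claimed to be optimal. The upper level is still required to be strongly monotone, and the numerical behaviour of the method has not been tested.
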